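# The Convex Sets for Which Polyhedral Separation and Intersection Rules Hold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luan, Nam, Thieu, and Yen showed by examples that the separation theorem of Ng and Song can fail when a polyhedral convex set (PCS) is replaced by a generalized polyhedral convex set (GPCS). We determine, in every locally convex Hausdorff space, all convex sets for which this theorem holds. They are the sums of a closed finite-codimensional subspace and a finite-dimensional locally polyhedral set with closed projections. Thus the theorem extends to some nonpolyhedral sets, but fails for every GPCS that is not a PCS. We also determine the sets satisfying the normal cone intersection rule under the quasi-relative interior condition and, in Fréchet spaces, those satisfying it with every GPCS. The main tool is an infinite-dimensional version of Mirkil's characterization of polyhedral cones.

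## 1. Introduction

Polyhedrality allows one to weaken the interiority assumptions of convex analysis. Extending a theorem of Rockafellar [15, Theorem 20.2], Ng and Song [12, Theorem 3.1] proved the following in locally convex spaces: a nonempty PCS $P$ and a convex set $\Omega$ with $\operatorname{qri}(\Omega)\ne\emptyset$ can be separated by a closed hyperplane not containing $\Omega$ exactly when $P\cap\operatorname{qri}(\Omega)=\emptyset$. Cuong, Mordukhovich, Nam, and Sandine [3, Theorem 4.1] deduced that
$$N(\bar x;P\cap\Omega)=N(\bar x;P)+N(\bar x;\Omega)\quad\text{for all }\bar x\in P\cap\Omega \tag{1.1}$$
whenever $P\cap\operatorname{qri}(\Omega)\neq\emptyset$. If $\Omega$ is a GPCS, then (1.1) needs no qualification condition, as shown by Luan, Yao, and Yen [9, Theorem 4.10].

Luan, Nam, Thieu, and Yen [8] asked which results on PCS remain true for GPCS. They exhibited closed subspaces for which the Ng–Song theorem fails [8, Example 2.8 and Remark 2.9]. They also reproved (1.1) for a PCS and a GPCS [8, Theorem 3.3] and based a coderivative calculus on it.

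Our goal is to replace these sufficient conditions and counterexamples by characterizations among all convex sets. The main result, Theorem 3.2, describes the sets that can play the role of $P$ in the Ng–Song theorem, with no restriction on the space. Theorem 3.4 solves the same problem in Fréchet spaces when $\Omega$ is required to be closed or generalized polyhedral. Theorems 4.1 and 4.3 do this for the two versions of (1.1). For instance, a closed convex set in a Banach space satisfies the intersection rule at $\bar x$ with every GPCS if and only if it coincides near $\bar x$ with a PCS or with a finite-dimensional polyhedron.

The closest earlier characterizations are finite-dimensional. Mirkil [11] proved that a convex cone with closed projections is polyhedral, and related this to the extension of positive functionals. Locally polyhedral sets without asymptotes occur in Klee's maximal separation theorems [7], which explains our terminology. We claim no novelty for the finite-dimensional case. Our contribution is to show that separation and intersection properties force a finite-dimensional structure modulo a closed subspace. Ernst and Théra [4] studied a different converse problem, for ordinary separation in Hilbert spaces. Every set with an interior point has the property considered there, so polyhedrality does not arise.

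Section 2 develops the structure theory of sets and cones with closed projections. Separation is treated in Section 3, and normal cone calculus in Section 4.

## 2. Convex Sets and Cones with Closed Projections

Throughout, $X$ is a real locally convex Hausdorff space with dual $X^*$. A PCS is an intersection of finitely many closed half-spaces. A GPCS is the intersection of a PCS and a closed affine subspace. Cones contain the origin.

For a convex set $C$ and $x\in C$, put
$$K(x;C):=\operatorname{cone}(C-x),\qquad E(C):=\operatorname{span}(C-C)=K(x;C)-K(x;C).$$
For a convex cone $K$, write $\operatorname{lin}K:=K\cap(-K)$ and $K^\circ:=\{x^*\in X^*\mid x^*\le0\text{ on }K\}$. Then
$$N(x;C)=K(x;C)^\circ,\qquad K(x;C\cap\Omega)=K(x;C)\cap K(x;\Omega),\qquad K(x;K)=K+\mathbb Rx.$$
The set $\operatorname{qri}(\Omega)$ consists of the $x\in\Omega$ for which $\overline{K(x;\Omega)}$ is a linear subspace. In particular, $\operatorname{qri}(\Omega)=\Omega$ if $\overline\Omega$ is affine. The interior of $\Omega$ in its closed affine hull is denoted by $\operatorname{ri}(\Omega)$.

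We use the following known facts.

- **(F1)** A nonempty set is a GPCS if and only if it is the sum of a closed linear subspace and a finite-dimensional polyhedron. For a cone, the second summand can be taken to be a finitely generated cone [10]. A nonempty GPCS $Q$ has $\operatorname{ri}(Q)\neq\emptyset$ [1, Proposition 2.197], and it is a PCS if and only if $\operatorname{codim}E(Q)<\infty$ [8, Proposition 2.2].
- **(F2)** If $\operatorname{ri}(\Omega)\ne\emptyset$, then $\operatorname{qri}(\Omega)=\operatorname{ri}(\Omega)$ [3, Theorem 2.1]. If $\operatorname{qri}(\Omega)\ne\emptyset$ and $A\colon X\to\mathbb R^n$ is continuous and linear, then $A(\operatorname{qri}(\Omega))=\operatorname{ri}(A(\Omega))$ [2].
- **(F3)** A finite-dimensional convex cone whose linear images are all closed is finitely generated [11].
- **(F4)** A continuous convex function on a nonempty open convex subset of a separable Banach space has a unique subgradient at some point (Mazur's theorem [14, Theorem 1.20]).
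- **(F5)** A locally convex space is called *minimal* if it is isomorphic to a power of $\mathbb R$ or, equivalently, is complete and carries its weak topology. Closed subspaces and continuous linear Hausdorff images of minimal spaces are minimal [13, Section 2.6]. A minimal Fréchet space is isomorphic to $\mathbb R^n$ or $\mathbb R^{\mathbb N}$, and a minimal Banach space is finite-dimensional.

**Definition 2.1.** Let $C\subset X$ be nonempty and convex.

(a) $C$ *has closed projections* if $C+L$ is closed for every closed linear subspace $L$ of $X$.

(b) $C$ is a *generalized Klee cylinder with axis $M$* if $C=M+D$, where $M$ is a closed linear subspace, $D$ is a finite-dimensional convex set with closed projections, and $K(d;D)$ is finitely generated for every $d\in D$.

(c) Such a set is a *Klee cylinder* if $\operatorname{codim}M<\infty$ or, equivalently, $\operatorname{codim}E(C)<\infty$.

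If $D$ lies in a finite-dimensional subspace $F$, it suffices to test (a) with $L\subset F$. Indeed, the image of $D$ under any linear map $T$ is then closed in $T(F)\cong F/(F\cap\ker T)$. By (F1), nonempty GPCS are generalized Klee cylinders, and nonempty PCS are Klee cylinders.

**Example 2.2.** Let $D\subset\mathbb R^2$ be the epigraph of the piecewise affine function interpolating $t^2$ at the integers. This set is closed and locally polyhedral. Each nonzero linear functional maps it onto $\mathbb R$ or onto a closed half-line. Hence $A^{-1}(D)$ is a Klee cylinder for every continuous linear surjection $A\colon X\to\mathbb R^2$. It has infinitely many faces, so it is not a GPCS.

**Lemma 2.3.** *Let $C=M+D$ be a generalized Klee cylinder whose axis is finite-codimensional or minimal. Then $C$ and all the cones $K(x;C)$ have closed projections.*

**Proof.** Let $L$ be a closed subspace. Then $M+L$ is closed. This is clear if $\operatorname{codim}M<\infty$. If $M$ is minimal, its image in $X/L$ is complete by (F5), and hence closed.

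Let $\pi\colon X\to X/(M+L)$ be the quotient map. Since $\pi(D)$ is closed, so is $C+L=\pi^{-1}(\pi(D))$. The same argument applies to $K(m+d;C)=M+K(d;D)$ for $m\in M$ and $d\in D$. $\square$

The next observation goes back, in finite dimensions, to Mirkil [11].

**Lemma 2.4.** *Let $C$ be convex and let $\bar x\in C$. The cone $K:=K(\bar x;C)$ has closed projections if and only if*
$$N(\bar x;C\cap(\bar x+L))=N(\bar x;C)+L^\perp\quad\text{for every closed subspace }L. \tag{2.1}$$

**Proof.** The equality reads $(K\cap L)^\circ=K^\circ+L^\perp$, and the inclusion "$\supset$" always holds.

$\Longrightarrow$: Let $x^*\in(K\cap L)^\circ\setminus L^\perp$. Put $L_0:=L\cap\ker x^*$ and take $v\in L$ with $x^*(v)=1$. Then $v$ lies outside the closed cone $K+L_0$. Separation gives $y^*\in K^\circ\cap L_0^\perp$ with $y^*(v)=1$, and so $x^*-y^*\in L^\perp$.

$\Longleftarrow$: Let $v\notin K+L$, and choose $x^*\in L^\perp$ with $x^*(v)=1$. Then $x^*\le0$ on $K\cap(L+\mathbb Rv)$. By (2.1), $x^*$ agrees on $L+\mathbb Rv$ with some $y^*\in K^\circ$. Since $y^*\le0$ on $K+L$ and $y^*(v)=1$, we get $v\notin\overline{K+L}$. $\square$

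We now pass from the local structure of a set to its global structure.

**Proposition 2.5.** *Let $C$ have closed projections, and let $K(x;C)$ be a GPCS for every $x\in C$. Suppose that one of the following holds:*

(a) *$X$ is a Fréchet space;*

(b) *for some $x\in C$, every linear functional on $E(C)$ that is bounded above on $C-x$ is continuous.*

*Then $C$ is a generalized Klee cylinder.*

**Proof.** Condition (b) does not depend on $x$, and we may translate $C$ freely. Assume that $0\in C$. By (F1),
$$K(0;C)=M_0+\mathbb R_+w_1+\dots+\mathbb R_+w_m,$$
where $M_0$ is a closed subspace and $w_i\in C$. Thus $E:=E(C)=M_0+\operatorname{span}\{w_i\}$ is closed.

Put $c:=(w_1+\dots+w_m)/(2m+2)$. For $u\in M_0$, $s_i\in\mathbb R$, and small $\tau>0$, the point
$$c+\tau\Big(u+\sum_i s_iw_i\Big)=\frac12(2\tau u)+\sum_i\Big(\frac1{2m+2}+\tau s_i\Big)w_i$$
is a convex combination of the points $0,2\tau u,w_1,\dots,w_m$ of $C$. Replacing $C$ by $C-c$, we may therefore assume that $C$ is absorbing in $E$. In case (a), Baire's theorem makes the closed convex set $C$ a neighborhood of $0$ in $E$. So (b) holds in both cases.

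We claim that $B:=\{\varphi\in E^*\mid\varphi\le1\text{ on }C\}$ spans a finite-dimensional space. Suppose that it contains a linearly independent sequence $(\varphi_n)$. This sequence is pointwise bounded because $C$ is absorbing. For $t$ in the open unit ball $U$ of $c_0$, define
$$\psi_t:=\sum_{n\ge1}2^{-n}(1+t_n)\varphi_n,\qquad s(t):=\sup_{y\in C}\psi_t(y).$$
The series converges pointwise, and $0\le s\le2$. Thus each $\psi_t$ is continuous by (b), and the convex function $s$ is continuous on $U$. By (F4), fix $t\in U$ at which $s$ has a unique subgradient.

Since $C+\ker\psi_t$ is closed, $\psi_t(C)$ is closed in $\mathbb R$. Hence $\psi_t$ attains its maximum on $C$ at some $x$. Every maximizer $y$ yields the subgradient $(2^{-n}\varphi_n(y))_n\in\ell_1$ of $s$ at $t$. By uniqueness, $\varphi_n(y)=\varphi_n(x)$ for all $n$.

If $u\in\operatorname{lin}K(x;C)$, then $x\pm\varepsilon u\in C$ for some $\varepsilon>0$, and both points are maximizers. So all the $\varphi_n$ vanish on $\operatorname{lin}K(x;C)$. By (F1), this subspace has finite codimension in $E$, which contradicts linear independence. The claim follows.

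Consequently, $M:=\bigcap_{\varphi\in B}\ker\varphi$ is closed and has a finite-dimensional complement $F$ in $E$. The bipolar theorem gives $C+M=C$. Hence $C=M+D$ with $D:=C\cap F$. Finally, $D+L=(C+L)\cap F$ is closed for every subspace $L\subset F$, and $K(d;D)=K(d;C)\cap F$ is finitely generated for every $d\in D$. $\square$

In general spaces, the following property will substitute for completeness.

**Definition 2.6.** A convex cone $K$ has *property (D)* if it meets every convex set whose closure is a linear subspace $Y$ with $K\cap Y\ne\{0\}$.

We apply it to Klee's ubiquitous sets [6]. Let $V\subset W$ be linear subspaces with $\dim(W/V)=\infty$. Let $(b_i)$ be a Hamel basis of a complement of $V$ in $W$, linearly ordered without a greatest element. Define
$$\Omega:=V+\Big\{\sum_i t_ib_i\ne0\ \Big|\ \text{the last nonzero coefficient is negative}\Big\}. \tag{2.2}$$
This set is convex and disjoint from $V$. It is dense in $W$: given $w\in W$, we have $w-\tau b_j\in\Omega$ for all $\tau>0$ once $j$ is large enough.

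**Lemma 2.7.** *Let $K$ be a convex cone with closed projections. Suppose that $X$ is Fréchet or that $K$ has property (D). Then there is no infinite sequence $(x_n)$ in $K$ such that*
$$-x_n\notin K+V_{n-1}\quad\text{for all }n\ge1, \tag{2.3}$$
*where $V_0:=\{0\}$ and $V_n:=\operatorname{span}\{x_1,\dots,x_n\}$.*

**Proof.** Suppose that such a sequence exists. It is linearly independent. The set (2.2) formed from $V=\{0\}$ and $(x_n)$ misses $K$ by (2.3). Its closure is a subspace containing $x_1\in K\setminus\{0\}$, so (D) fails.

Now let $X$ be Fréchet. After positive rescaling, $(x_n)$ is bounded. Put $x:=\sum4^{-n}x_n$ and $y:=\sum2^{-n}x_n$. Since $x-4^{-n}x_n\in K$, the closed convex cone $K+\mathbb Rx$ contains every $-x_n$, and hence contains $-y$. Thus $\lambda x-y\in K$ for some $\lambda\in\mathbb R$.

Choose $m$ so that $c_n:=\lambda4^{-n}-2^{-n}<0$ for all $n\ge m$. Then
$$c_mx_m=(\lambda x-y)+\sum_{n>m}|c_n|x_n-\sum_{n<m}c_nx_n\in K+V_{m-1},$$
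contrary to (2.3). $\square$

**Theorem 2.8.** *Let $K$ be a convex cone with closed projections. If $X$ is Fréchet or $K$ has property (D), then $K$ is a GPCS.*

**Proof.** Suppose that $K$ is not a GPCS. For as long as possible, choose $x_1,x_2,\ldots\in K$ so that $-x_n\notin K+V_{n-1}$ and $K+V_n$ is not a GPCS. By Lemma 2.7, the process stops after some $n\ge0$ steps.

The cone $K':=K+V_n$ has closed projections, spans $E:=E(K)$, and is not a GPCS. Since the process cannot be continued,
$$K'+\mathbb Rx\ \text{ is a GPCS whenever }x\in K'\text{ and }-x\notin K'. \tag{2.4}$$
The closed cone $K'$ is not a subspace. So there are $\varphi\in X^*$ and $x_0\in K'$ with $\varphi\ge0$ on $K'$ and $\varphi(x_0)=1$. Consider the section
$$C:=\{x\in K'\mid\varphi(x)=1\}.$$
We have $k+\varepsilon x_0\in\operatorname{cone}(C)$ for all $k\in K'$ and $\varepsilon>0$. Therefore $E=\operatorname{span}C=E(C)\oplus\mathbb Rx_0$. We check the three hypotheses of Proposition 2.5 for $C$.

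First, $K(x;C)=(K'+\mathbb Rx)\cap\ker\varphi$ is a GPCS for every $x\in C$, by (2.4).

Second, let $L$ be a closed subspace and put $L_0:=L\cap\ker\varphi$. The set $C+L_0=(K'+L_0)\cap\varphi^{-1}(1)$ is closed. If $L\ne L_0$, take $v\in L$ with $\varphi(v)=1$. Then
$$C+L=\{x\in X\mid x+(1-\varphi(x))v\in C+L_0\}$$
is closed as well.

Third, assume (D). Every linear functional $\eta$ on $E$ that is nonnegative on $K$ is continuous, since otherwise $\eta^{-1}(-1)$ would be dense in $E$ and disjoint from $K$. Let $\psi$ be linear on $E(C)$ with $\psi\le\beta$ on $C-x_0$, and extend it to $E$ by $\psi(x_0):=0$. Then $\beta\varphi-\psi$ is nonnegative on $C$, hence at each $k+\varepsilon x_0$, and hence on $K'\supset K$. So $\psi$ is continuous.

Proposition 2.5 now gives $C=M+D$, where $M$ is a closed subspace and $D$ is finite-dimensional. Thus $M$ has a finite-dimensional complement $F$ in $E$. The closed cone $K'$ contains $x_0+M$, so it contains $M$, and $K'=M+(K'\cap F)$.

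For each subspace $L\subset F$, the set $(K'\cap F)+L=(K'+L)\cap F$ is closed. By (F3), $K'\cap F$ is finitely generated. Hence $K'$ is a GPCS, a contradiction. $\square$

It remains to decide which GPCS can occur. Recall that any infinite-dimensional space of linear functionals on a vector space admits an infinite biorthogonal system. In particular, if $E$ is a closed subspace of infinite codimension in a Fréchet space $X$, rescaling gives sequences with
$$v_n\to0\ \text{in }X,\qquad v_n^*\in E^\perp,\qquad v_m^*(v_n)=\delta_{mn}\quad(m,n\ge1). \tag{2.5}$$
Part (a) below uses the classical device of producing a nonclosed sum by a compact perturbation.

**Lemma 2.9.** *Let $E$ be a closed subspace of infinite codimension in a Fréchet space $X$.*

(a) *If $M\subset E$ is a closed subspace that is not minimal, then there is a closed subspace $L$ with $\overline{M+L}\not\subset E+L$.*

(b) *For each $u\in E\setminus\{0\}$, there are compact convex sets $\Omega_1,\Omega_2$ with $\Omega_i\cap E=\{0\}$ and the following properties:*

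- *$\operatorname{qri}(\Omega_1)$ is nonempty and does not contain $0$. Every $x^*\in X^*$ with $x^*\ge0$ on $\Omega_1$ and $x^*(u)\le0$ vanishes on $\Omega_1$.*
- *$0\in\operatorname{qri}(\Omega_2)$, and every element of $N(0;\Omega_2)$ vanishes at $u$.*

**Proof.** (a) By (F5), $M$ does not carry its weak topology. Hence $M/(M\cap\ker p)$ is infinite-dimensional for some continuous seminorm $p$ on $X$. Choose a biorthogonal system $u_n\in M$, $u_n^*\in M^*$ with $|u_n^*|\le p$ on $M$. Choose (2.5) with $p(v_n)\le1$, and define
$$Sx:=\sum_{n\geq1}4^{-n}u_n^*(x)v_n,\qquad x\in M.$$
For each continuous seminorm $q$ there is $c_q$ with $q(Sx)\le c_qp(x)$, and we can take $c_p=1/3$. It follows that
$$q(x)\le q(x+Sx)+\tfrac32c_q\,p(x+Sx).$$
Thus $L:=\{x+Sx\mid x\in M\}$ is isomorphic to $M$, and so it is closed.

Since $v_n=4^nSu_n\in M+L$, the point $z:=\sum2^{-n}v_n$ lies in $\overline{M+L}$. If $z=e+x+Sx$ with $e\in E$ and $x\in M$, then applying $v_n^*$ gives $2^n=u_n^*(x)\le p(x)$ for all $n$. This is impossible.

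(b) Take $u^*\in X^*$ with $u^*(u)=1$. Replacing $v_n$ by $v_n-u^*(v_n)u$ preserves (2.5) and gives $u^*(v_n)=0$. Put $v_0:=u$ and $d_n:=v_{n-1}-v_n$ for $n\ge1$. Then $d_n\to0$ and $\sum d_n=u$.

The map $Tt:=\sum t_nd_n$ is continuous on the unit ball of $\ell_1$ with its weak$^*$ topology, being a uniform limit of finite sums. Hence
$$\Omega_1:=\{Tt\mid t\ge0,\ \|t\|_1\le1\},\qquad\Omega_2:=\{Tt\mid\|t\|_1\le1\}$$
are compact and convex. If $Tt\in E$, then $0=v_n^*(Tt)=t_{n+1}-t_n$ for all $n$, so $t=0$. This proves $\Omega_i\cap E=\{0\}$.

For $z:=\sum2^{-n-1}d_n$, the cone $K(z;\Omega_1)$ contains every $\pm d_n$. Its closure is therefore $\overline{\operatorname{span}}\{d_n\}$, and $z\in\operatorname{qri}(\Omega_1)$. On the other hand, $0\notin\operatorname{qri}(\Omega_1)$ because $u^*\ge0$ on $\Omega_1$ and $u^*(d_1)=1$. If $x^*\ge0$ on $\Omega_1$ and $\sum x^*(d_n)=x^*(u)\le0$, then $x^*(d_n)=0$ for all $n$.

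Finally, $\Omega_2$ is symmetric, so $0\in\operatorname{qri}(\Omega_2)$. Every normal to $\Omega_2$ at $0$ vanishes at each $d_n$, and hence at $u$. $\square$

We arrive at the extension of Mirkil's theorem.

**Theorem 2.10.** *A convex cone $K$ in a Fréchet space has closed projections if and only if it is a PCS, or it is a GPCS and $\operatorname{lin}K$ is minimal. In a Banach space, this means that $K$ is a PCS or is finitely generated.*

**Proof.** Sufficiency follows from (F1) and Lemma 2.3. Conversely, $K$ is a GPCS by Theorem 2.8. For every closed subspace $L$,
$$\overline{\operatorname{lin}K+L}\subset K+L\subset E(K)+L.$$
By Lemma 2.9(a), either $\operatorname{codim}E(K)<\infty$ or $\operatorname{lin}K$ is minimal. $\square$

## 3. Characterizations of the Polyhedral Separation Property

Let $C$ and $\Omega$ be nonempty convex sets. They are *separated by a closed hyperplane not containing $\Omega$* if there are $x^*\in X^*$ and $\alpha\in\mathbb R$ with
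$$\sup_C x^*\le\alpha\le\inf_\Omega x^*,\qquad\alpha<\sup_\Omega x^*. \tag{3.1}$$
We study the equivalence
$$C\cap\operatorname{qri}(\Omega)=\emptyset\iff\text{(3.1) holds for some }x^*,\alpha. \tag{S}$$
The implication "$\Longleftarrow$" is always true. Indeed, if (3.1) held and $x\in C\cap\operatorname{qri}(\Omega)$, then $x^*(x)=\alpha$ and $x^*\ge0$ on the subspace $\overline{K(x;\Omega)}$. This would force $x^*=\alpha$ on $\Omega$.

The sufficiency argument in the next lemma follows the scheme of Rockafellar's proof of [15, Theorem 20.2].

**Lemma 3.1.** *For a nonempty convex set $C$, the following are equivalent:*

(a) *(S) holds for every nonempty GPCS $\Omega$.*

(b) *$C$ and all the cones $K(x;C)$, $x\in C$, have closed projections.*

(c) *(S) holds for every convex set $\Omega$ with $\operatorname{ri}(\Omega)\ne\emptyset$.*

**Proof.** (a)$\Longrightarrow$(b): Let $L$ be a closed subspace. If $a\notin C+L$, apply (S) to $\Omega:=a+L$. Then $x^*\in L^\perp$ and $\sup_Cx^*<x^*(a)$, so $a\notin\overline{C+L}$.

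If $v\notin K(x;C)+L$, apply (S) to the GPCS $\Omega:=x+L+\mathbb R_+v$. Its quasi-relative interior $x+L+(0,\infty)v$ misses $C$. We obtain $x^*\in L^\perp$ with $x^*(x)=\alpha$ and $x^*(v)>0$. Since $x^*\le0$ on $K(x;C)+L$, the point $v$ is outside the closure of this cone.

(b)$\Longrightarrow$(c): By (F2), we must establish (3.1) when $C\cap\operatorname{ri}(\Omega)=\emptyset$. Let $H=a+L$ be the closed affine hull of $\Omega$. If $C\cap H=\emptyset$, then strictly separating $a$ from the closed set $C+L$ gives (3.1).

Otherwise, separation within $H$ and the Hahn–Banach theorem give $y^*\in X^*$ such that
$$\beta:=\sup_{C\cap H}y^*<y^*(w)\quad\text{for all }w\in\operatorname{ri}(\Omega).$$
With $L_0:=L\cap\ker y^*$, the set $(C\cap H)+L_0=(C+L_0)\cap H$ is closed. Hence $y^*(C\cap H)$ is closed, and $\beta=y^*(\bar x)$ for some $\bar x\in C\cap H$.

By Lemma 2.4, $y^*$ agrees on $L$ with some $x^*\in N(\bar x;C)$. Put $\alpha:=x^*(\bar x)$. Then $x^*-\alpha=y^*-\beta$ on $H$. Since $\Omega\subset\overline{\operatorname{ri}(\Omega)}$, we obtain (3.1).

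(c)$\Longrightarrow$(a) follows from (F1). $\square$

The following is the main result of the paper.

**Theorem 3.2.** *Let $C$ be a nonempty convex subset of a locally convex Hausdorff space $X$. Then (S) holds for every convex set $\Omega$ with $\operatorname{qri}(\Omega)\ne\emptyset$ if and only if $C$ is a Klee cylinder.*

**Proof.** $\Longleftarrow$: We use the quotient reduction of Ng and Song. Let $M$ be the axis of $C$, let $\pi\colon X\to X/M$ be the quotient map, and suppose that $C\cap\operatorname{qri}(\Omega)=\emptyset$. By (F2),
$$\operatorname{ri}(\Omega+M)=\pi^{-1}\big(\operatorname{ri}(\pi(\Omega))\big)=\operatorname{qri}(\Omega)+M.$$
This set is nonempty and misses $C=C+M$. Lemmas 2.3 and 3.1 give (3.1) for $C$ and $\Omega+M$. Necessarily $x^*\in M^\perp$, so (3.1) holds for $C$ and $\Omega$.

$\Longrightarrow$: We first observe that
$$\text{if }\Omega\text{ is convex and }\overline\Omega\text{ is an affine set meeting }C,\text{ then }\Omega\cap C\ne\emptyset. \tag{3.2}$$
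Otherwise $\operatorname{qri}(\Omega)=\Omega$ misses $C$, and (3.1) holds. The functional $x^*$ is bounded below on the affine set $\overline\Omega$, so it is constant there. As $\overline\Omega$ meets $C$, the constant is $\alpha$. This contradicts (3.1).

Let $x\in C$. Applying (3.2) to translates by $x$ shows that $K(x;C)$ has property (D). By Lemma 3.1, both $C$ and $K(x;C)$ have closed projections. Hence $K(x;C)$ is a GPCS by Theorem 2.8.

Suppose that a discontinuous linear functional $\psi$ on $E(C)$ satisfies $\psi\le\beta$ on $C-x$. Then $x+\psi^{-1}(\beta+1)$ is dense in $x+E(C)$ and misses $C$, contrary to (3.2). So Proposition 2.5 applies, and $C$ is a generalized Klee cylinder.

Finally, suppose that $\operatorname{codim}E(C)=\infty$. Take $\Omega$ from (2.2) with $V=E(C)$ and $W=X$. Then $x+\Omega$ is dense in $X$ and misses $C$, again contrary to (3.2). $\square$

Example 2.2 shows that Theorem 3.2 strictly extends the Ng–Song theorem. For the sets considered in [8], it gives the following.

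**Corollary 3.3.** *Let $C$ be a nonempty GPCS or a convex cone. Then (S) holds for all convex $\Omega$ with $\operatorname{qri}(\Omega)\neq\emptyset$ if and only if $C$ is a PCS.*

**Proof.** A cone $C$ that is a Klee cylinder is a GPCS, because $C=K(0;C)$. A GPCS is a Klee cylinder exactly when $\operatorname{codim}E(C)<\infty$. Now apply (F1) and Theorem 3.2. $\square$

The necessity proof above uses nonclosed sets $\Omega$. In Fréchet spaces, they are needed only to exclude singletons.

**Theorem 3.4.** *Let $C$ be a nonempty convex subset of a Fréchet space.*

(a) *(S) holds for every nonempty GPCS $\Omega$ if and only if $C$ is a generalized Klee cylinder whose axis is finite-codimensional or minimal.*

(b) *If $C$ has more than one point and lies in a closed affine subspace of infinite codimension, then (S) fails for some compact convex $\Omega$ with $\operatorname{qri}(\Omega)\ne\emptyset$.*

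(c) *(S) holds for every closed convex $\Omega$ with $\operatorname{qri}(\Omega)\ne\emptyset$ if and only if $C$ is a Klee cylinder or a singleton.*

**Proof.** (a) Sufficiency follows from Lemmas 2.3 and 3.1. Conversely, Lemma 3.1, Theorem 2.8, and Proposition 2.5 show that $C$ is a generalized Klee cylinder, say with axis $M$. Fix $x\in C$. By Theorem 2.10, either $E(C)$ has finite codimension or $\operatorname{lin}K(x;C)$ is minimal. In the second case, its closed subspace $M$ is minimal too.

(b) After a translation, $0,u\in C\subset E$, where $u\ne0$ and $E$ is a closed subspace of infinite codimension. Take $\Omega_1$ from Lemma 2.9(b). Then $C\cap\operatorname{qri}(\Omega_1)=\emptyset$. If $\sup_Cx^*\le\alpha\le\inf_{\Omega_1}x^*$, then $\alpha=0$ and $x^*(u)\le0$. Hence $x^*$ vanishes on $\Omega_1$, and (3.1) fails.

(c) Necessity follows from (a) and (b), since a generalized Klee cylinder has a closed affine hull. For sufficiency, Theorem 3.2 leaves only the case $C=\{a\}$. If $a\notin\Omega$, use strict separation. If $a\in\Omega\setminus\operatorname{qri}(\Omega)$, then the closed cone $\overline{K(a;\Omega)}$ is not a subspace. Some $x^*\in X^*$ is therefore nonnegative and not identically zero on it, and (3.1) holds with $\alpha=x^*(a)$. $\square$

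## 4. Characterizations of the Normal Cone Intersection Rule

Fix a convex set $C$ and a point $\bar x\in C$. For convex sets $\Omega$ containing $\bar x$, consider the rule
$$N(\bar x;C\cap\Omega)=N(\bar x;C)+N(\bar x;\Omega). \tag{4.1}$$
The inclusion "$\supset$" always holds. Our first result gives the exact scope of [9, Theorem 4.10] and [8, Theorem 3.3] in Fréchet spaces.

**Theorem 4.1.** *If $X$ is a Fréchet space, the following are equivalent:*

(a) *(4.1) holds for every GPCS $\Omega$ containing $\bar x$.*

(b) *(4.1) holds for every closed affine subspace $\Omega$ containing $\bar x$.*

(c) *$K:=K(\bar x;C)$ is a PCS, or it is a GPCS and $\operatorname{lin}K$ is minimal.*

*The implication* (c)$\Longrightarrow$(a) *holds in every locally convex Hausdorff space.*

**Proof.** Clearly (a) implies (b). Lemma 2.4 and Theorem 2.10 show that (b) implies (c).

Assume (c), with $X$ arbitrary, and let $\Omega$ be a GPCS containing $\bar x$. Retaining the active constraints, write $K(\bar x;\Omega)=L\cap P$, where $L$ is a closed subspace and $P$ is a polyhedral cone. Lemmas 2.3 and 2.4 give $(K\cap L)^\circ=K^\circ+L^\perp$. Applying (1.1) to the PCS $P$ and the GPCS $K\cap L$, we obtain
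$$N(\bar x;C\cap\Omega)=(K\cap L)^\circ+P^\circ=K^\circ+L^\perp+P^\circ\subset N(\bar x;C)+N(\bar x;\Omega).\qquad\square$$

**Remark 4.2.** Suppose that $X$ is Fréchet, $C$ is closed, and $K=K(\bar x;C)$ is a GPCS. Then $C$ coincides with $\bar x+K$ near $\bar x$.

To see this, let $\bar x=0$ and $M:=\operatorname{lin}K$. Write $E(K)=M\oplus F$ with $\dim F<\infty$; this is a topological direct sum. By Baire's theorem, $C\cap M$ is a neighborhood of $0$ in $M$. The cone $K\cap F$ is generated by finitely many points of $C$, so $C$ also contains a neighborhood of $0$ in $K\cap F$. Every sufficiently small $k=m+f\in K$ is therefore the midpoint of $2m,2f\in C$.

For closed sets in Banach spaces, condition (c) thus says that $C$ coincides near $\bar x$ with a PCS or with a finite-dimensional polyhedron.

Next we obtain the converse of [3, Theorem 4.1].

**Theorem 4.3.** *Let $X$ be a locally convex Hausdorff space. The following are equivalent:*

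(a) *(4.1) holds for every convex set $\Omega$ with $\bar x\in\Omega$ and $C\cap\operatorname{qri}(\Omega)\ne\emptyset$.*

(b) *$K(\bar x;C)$ is a PCS, or $C=\{\bar x\}$.*

*If $X$ is Fréchet, the equivalence remains true when only closed sets $\Omega$ are allowed in* (a).

**Proof.** Assume that $\bar x=0$, and put $K:=K(0;C)$.

(b)$\Longrightarrow$(a): If $C=\{0\}$, both sides of (4.1) equal $X^*$. If $K$ is a PCS, then $K\cap\operatorname{qri}(\Omega)\ne\emptyset$, so (1.1) applies with $P=K$. Replacing $C$ by $K$ changes neither side of (4.1).

(a)$\Longrightarrow$(b): Suppose that $K\ne\{0\}$. Closed subspaces are admissible in (a), so $K$ has closed projections by Lemma 2.4.

To verify (D), let $\Theta$ be a convex set disjoint from $K$ whose closure is a subspace $Y$. The cone $\Omega:=\operatorname{cone}(\Theta)$ has closure $Y$, so $0\in\operatorname{qri}(\Omega)$. Also $C\cap\Omega=\{0\}$. Hence (4.1) gives $X^*=K^\circ+Y^\perp$. Every continuous functional is then nonpositive on $K\cap Y$, which forces $K\cap Y=\{0\}$.

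Thus $K$ has property (D), and it is a GPCS by Theorem 2.8. If $\operatorname{codim}E(K)=\infty$, the set (2.2) with $V=E(K)$ and $W=X$ contradicts (D). So $K$ is a PCS.

Finally, let $X$ be Fréchet, let $K\neq\{0\}$, and assume (a) for closed sets only. Lemma 2.4 and Theorem 2.8 still show that $K$ is a GPCS. Suppose that $\operatorname{codim}E(K)=\infty$. Choose $u\in K\setminus\{0\}$, and take $\Omega_2$ from Lemma 2.9(b) with $E=E(K)$. Then (4.1) gives $X^*=K^\circ+N(0;\Omega_2)$. Every continuous functional is therefore nonpositive at $u$, which is impossible. $\square$

**Example 4.4.** Let $C$ be the closed unit ball of $c_0$. For each $x\in C$, the cone
$$K(x;C)=\{h\in c_0\mid x_nh_n\le0\text{ whenever }|x_n|=1\}$$
is a PCS. So the intersection rules of Theorems 4.1 and 4.3 hold at every point of $C$. However, $C$ is infinite-dimensional and contains no line, so it is not a generalized Klee cylinder. By Theorem 3.4(a), (S) fails for some GPCS $\Omega$. Thus the intersection rules hold for strictly more sets than the separation theorem does.

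We finish with inverse images. For a convex set-valued mapping $F\colon X\rightrightarrows Y$, the coderivative is given by
$$D^*F(\bar x,\bar y)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)\}.$$
By [8, Theorem 3.12], if $\operatorname{gph}F$ is a GPCS, $\Theta\subset Y$ is a PCS, and $\bar y\in F(\bar x)\cap\Theta$, then
$$N(\bar x;F^{-1}(\Theta))=D^*F(\bar x,\bar y)\big(N(\bar y;\Theta)\big). \tag{4.2}$$
Here $F^{-1}(\Theta):=\{x\mid F(x)\cap\Theta\ne\emptyset\}$. This formula also has a converse.

**Corollary 4.5.** *Let $\Theta$ be a convex subset of a Fréchet space $Y$, and let $\bar y\in\Theta$. The following are equivalent:*

(a) *(4.2) holds for every Fréchet space $X$, every $F\colon X\rightrightarrows Y$ whose graph is a GPCS, and every $\bar x$ with $\bar y\in F(\bar x)$.*

(b) *$K:=K(\bar y;\Theta)$ is a PCS.*

**Proof.** (b)$\Longrightarrow$(a): Put $P:=\bar y+K$. If $(x,y)\in\operatorname{gph}F$ and $y\in P$, then an initial part of the segment from $(\bar x,\bar y)$ to $(x,y)$ lies in $\operatorname{gph}F\cap(X\times\Theta)$. Hence $K(\bar x;F^{-1}(P))=K(\bar x;F^{-1}(\Theta))$, and (4.2) for $P$ gives (4.2) for $\Theta$.

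(a)$\Longrightarrow$(b): Take $F(x):=\{\bar y+Ax\}$ and $\bar x=0$, where $A$ is continuous and linear. Then (4.2) becomes
$$N\big(0;A^{-1}(\Theta-\bar y)\big)=A^*\big(N(\bar y;\Theta)\big). \tag{4.3}$$
When $A$ is the inclusion of a closed subspace into $Y$, this gives (2.1) for $\Theta$ at $\bar y$. So $K$ is a GPCS by Lemma 2.4 and Theorem 2.8.

Suppose that $\operatorname{codim}E(K)=\infty$. Choose (2.5) in $Y$ with $E=E(K)$, and define $A\colon\ell_1\to Y$ by $At:=\sum t_nv_n$. Then $A^{-1}(\Theta-\bar y)=\{0\}$, so the left-hand side of (4.3) is $\ell_\infty$. The right-hand side lies in $c_0$ because $v_n\to0$. This contradiction shows that $K$ is a PCS. $\square$

For the Hahn–Banach, Baire, and bipolar theorems used above, see [5].
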